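\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{AdamPM Revisited: A Short Stationarity Proof via Delayed Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamPM is a variant of Adam that saves memory by sharing one second moment
estimate among $s$ coordinates. \citet{ji2026} proved that the smallest expected
squared gradient norm among its first $T$ iterates is at most
$K(1+\log T)/\sqrt T+(3+4C/\epsilon)\sigma^2$, with $K$ independent of $T$ and $s$.
The technical core of their proof is an estimate of the distance between the
momentum and the current gradient. We give a proof that needs no such estimate.
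Each stochastic gradient stored in the momentum is, up to noise, a descent
direction at the point where it was sampled, even under a later preconditioner.
Averaging this fact and summing over time proves the theorem under its original
assumptions. The argument also lowers the noise term to $(2+2C/\epsilon)\sigma^2$
and applies to every nonincreasing learning rate schedule.
\end{abstract}

\section{Introduction}

Adam~\citep{kingma2015} keeps two running averages for every parameter.
AdamPM~\citep{ji2026} reduces this cost by pooling the second moment over groups
of $s$ coordinates. Its main guarantee concerns a smooth objective that is bounded
below, with true gradients of norm at most $C$ and noise variance at most
$\sigma^2$. For the learning rate $\eta_t=\eta_0/\sqrt t$ and stabilization
constant $\epsilon$, Theorem~3.1 of \citet{ji2026} states that
\begin{equation}
\min_{1\le t\le T}\E\|\nabla f(W_t)\|^2
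\le K\frac{1+\log T}{\sqrt T}+\left(3+\frac{4C}{\epsilon}\right)\sigma^2
\label{eq:original}
\end{equation}
for some finite $K$ that depends on neither $T$ nor $s$.

Their proof regards the momentum as an estimator of $\nabla f(W_t)$, and its
longest estimate bounds the error of that estimator at each time $t$. However,
Eq.~\ref{eq:original} concerns a minimum over all iterates, so the current gradient
has no special role in it. We therefore ask:

\medskip
\noindent\textit{Can the bound be proved without comparing the momentum with the
current gradient?}
\medskip

It can, and the resulting proof has two advantages.

\begin{itemize}
\item It is simpler. The momentum-error lemma disappears, and with it the
drift--noise decomposition, the summation by parts, and the convolution estimate
for $t^{-1/2}$. Momentum costs one application of Cauchy--Schwarz and the identity
$\sum_k k\beta^k=\beta/(1-\beta)^2$.
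\item It is more general. We obtain Eq.~\ref{eq:original} for all decay rates and
all $\eta_0>0$, with a smaller noise term, as a special case of a bound for
arbitrary nonincreasing learning rates.
\end{itemize}

\section{Related Work}

\textbf{Momentum tracking.}
These analyses pair a descent inequality with a bound on the momentum error.
\citet{guo2021} and \citet{li2023} control that error by a recursion. The former
assume two-sided bounds on the preconditioner, the latter assume bounded or
sub-Gaussian noise, and both take the momentum parameter close to one. The only
earlier proof of Eq.~\ref{eq:original} that we know is that of \citet{ji2026}, who
attribute their framework to FOAM~\citep{wen2025}. We keep two short ingredients
from this line of work: polarization in the preconditioned inner product, as in
\citet{guo2021}, and the truncation of the noise in Lemma~A.1 of \citet{ji2026}.
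Both are derived in the proof of our Lemma~\ref{lem:alignment}. We use no bound on
the momentum error, recursive or otherwise.

\medskip\noindent
\textbf{Momentum as delay.}
\citet{mitliagkas2016} relate momentum to gradient descent with geometrically
distributed delays. Closest to our technique is the work of \citet{defossez2022},
to whom we owe the idea of unrolling Adam's momentum and pairing each stored
stochastic gradient with the true gradient from the same step. Their bound can be
made arbitrarily small by tuning, but it depends on the dimension. It also requires
almost surely bounded stochastic gradients and $\beta_1<\beta_2$, and it omits the
bias correction of the first moment, so it does not yield Eq.~\ref{eq:original}.
Their proof replaces the preconditioner by a surrogate that is decorrelated from
the noise. Ours needs no surrogate, because its basic inequality holds on every
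sample path.

\section{Methodology}

Section~\ref{sec:optimizer} recalls the optimizer, Section~\ref{sec:delayed}
explains the observation behind the proof, and Section~\ref{sec:convergence} states
the results.

\subsection{AdamPM Optimizer}
\label{sec:optimizer}

Fix a partition of the $d$ coordinates into groups of size at most $s$, and let
$P_s$ replace each entry of a vector by the mean of its group. Fix
$\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, a deterministic $W_1\in\R^d$, and
deterministic learning rates $\eta_t>0$. With $M_0=V_0=0$ and a stochastic gradient
$G_t$ sampled at $W_t$, the update is
\begin{equation}
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t, &\qquad \widehat M_t&=M_t/(1-\beta_1^t),\\
V_t&=\beta_2V_{t-1}+(1-\beta_2)P_s(G_t\odot G_t), & \widehat V_t&=V_t/(1-\beta_2^t),\\
W_{t+1}&=W_t-\eta_tH_t\widehat M_t, &
H_t&=\operatorname{diag}\bigl(\widehat V_t^{1/2}+\epsilon\bigr)^{-1},
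\end{aligned}
\label{eq:update}
\end{equation}
where the product $\odot$ and the square root act entrywise. The choice $s=1$ gives
Adam.

\subsection{Past Gradients as Descent Directions}
\label{sec:delayed}

Unrolling Eq.~\ref{eq:update} gives
\begin{equation}
W_t-W_{t+1}=\eta_t\sum_{j=1}^t w_{t,j}\,H_tG_j,
\qquad
\widehat V_t=\sum_{j=1}^t u_{t,j}\,P_s(G_j\odot G_j),
\label{eq:unrolled}
\end{equation}
where, with the convention $0^0=1$,
\begin{equation}
w_{t,j}=\frac{1-\beta_1}{1-\beta_1^t}\,\beta_1^{t-j}\le\beta_1^{t-j},
\qquad
u_{t,j}=\frac{1-\beta_2}{1-\beta_2^t}\,\beta_2^{t-j}.
\label{eq:weights}
\end{equation}
Thanks to bias correction, both families of weights sum to one over $1\le j\le t$.

Each step is thus an average of the directions $H_tG_j$. We test $H_tG_j$ against
$\nabla f(W_j)$, the gradient that $G_j$ estimates. The progress it makes is
measured by $\E\|\nabla f(W_j)\|^2$, which for every $j\le T$ is at least the
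minimum we want to bound. All terms of the average therefore share one lower bound.
Using the direction at $W_t$ instead of $W_j$ costs an amount proportional to the
delay $t-j$, and long delays have geometrically small weight.

\subsection{Convergence Analysis}
\label{sec:convergence}

We work under the assumptions of \citet{ji2026}, listed in
Appendix~\ref{app:setup}. With $L$ the smoothness constant and $f_*$ the lower bound
on $f$, set
\[
\Delta=f(W_1)-f_*,\qquad
B=\frac{\sqrt{C^2+\sigma^2}}{\epsilon},\qquad
\rho=1+\frac{2\beta_1}{(1-\beta_1)^2}.
\]

\begin{theorem}[Stationarity bound for nonincreasing learning rates]
\label{thm:main}
If $\eta_1\ge\dots\ge\eta_T>0$, then
\begin{equation}
\min_{1\le t\le T}\E\|\nabla f(W_t)\|^2
\le(2C+\epsilon)\,\frac{2\Delta+\rho LB^2\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t}
+\left(2+\frac{2C}{\epsilon}\right)\sigma^2.
\label{eq:main}
\end{equation}
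\end{theorem}

\begin{corollary}[The AdamPM bound]
\label{cor:original}
If $\eta_t=\eta_0/\sqrt t$ with $\eta_0>0$, then for every $T\ge1$,
\begin{equation}
\min_{1\le t\le T}\E\|\nabla f(W_t)\|^2
\le K\frac{1+\log T}{\sqrt T}+\left(2+\frac{2C}{\epsilon}\right)\sigma^2,
\label{eq:rate}
\end{equation}
where $K=(2C+\epsilon)\bigl(2\Delta/\eta_0+\rho LB^2\eta_0\bigr)$.
In particular, Eq.~\ref{eq:original} holds.
\end{corollary}

Appendix~\ref{app:proofs} contains both proofs in full. As in \citet{ji2026}, the
constant $K$ involves none of $T$, $s$, $d$ and $\beta_2$. Their theorem leaves its
value unspecified. The value produced by their proof is ours with $\rho$ replaced by
\[
\rho'=1+\frac{L\eta_0}{\epsilon}\cdot\frac{6\beta_1^2(2-\beta_1)}{(1-\beta_1)^3}.
\]
The two agree when $\beta_1=0$. Otherwise $\rho\le\rho'$ exactly when
$L\eta_0/\epsilon\ge(1-\beta_1)/\bigl(3\beta_1(2-\beta_1)\bigr)$. For their
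experimental values $\beta_1=0.9$ and $\epsilon=10^{-8}$, this holds once
$L\eta_0\ge3.4\times10^{-10}$.

\section{Conclusion}

The stationarity bound for AdamPM follows from one inequality about a single
stochastic gradient, averaged with the momentum weights. How closely the momentum
follows the gradient never has to be estimated. Dropping that estimate shortens the
proof, reduces the noise term, and frees the argument from the schedule
$\eta_0/\sqrt t$.

\paragraph{Limitations.}
Like the original, our bound assumes bounded true gradients and has a noise term
that grows as $\epsilon\to0$. We treat the main theorem of \citet{ji2026} and do not
revisit their corollary under an additional relative-noise assumption.

\appendix

\section{Lemma and Proofs}
\label{app:proofs}

\subsection{Setup and assumptions}
\label{app:setup}

Write $g_t=\nabla f(W_t)$ and $\xi_t=G_t-g_t$. The norm $\|\cdot\|$ is Euclidean,
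and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\begin{enumerate}
\item \emph{Objective.} The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient,
and $f\ge f_*>-\infty$.
\item \emph{Noise.} At each step, $\E[\xi_t\mid W_t]=0$ and $\E\|\xi_t\|^2\le\sigma^2$.
\item \emph{True gradients.} At each step, $\|g_t\|\le C$ with probability one.
\end{enumerate}

The first assumption gives the standard inequality
\begin{equation}
f(x)-f(y)\ge\langle\nabla f(x),x-y\rangle-\tfrac L2\|x-y\|^2.
\label{eq:smooth}
\end{equation}
The other two give $\E\|G_j\|^2=\E\|g_j\|^2+\E\|\xi_j\|^2\le C^2+\sigma^2$.
Since $0\prec H_t\preceq\epsilon^{-1}I$, we have
\begin{equation}
\|H_tG_j\|_{L^2}\le B\qquad\text{for all }j,t\ge1.
\label{eq:size}
\end{equation}

\subsection{Descent along a single stochastic gradient}

\begin{lemma}
\label{lem:alignment}
For all $j,t\ge1$,
\[
2(2C+\epsilon)\,\E\langle g_j,H_tG_j\rangle
\ge\E\|g_j\|^2-\left(2+\frac{2C}{\epsilon}\right)\sigma^2.
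\]
\end{lemma}

\begin{proof}
Let $Z=\sum_{k=1}^t u_{t,k}\|\xi_k\|^2$, so that $\E Z\le\sigma^2$. Every entry of
$P_s(G_k\odot G_k)$ is at most $\|G_k\|^2\le2C^2+2\|\xi_k\|^2$, so every entry of
$\widehat V_t$ is at most $2C^2+2Z$. It follows that
\[
(2C+\epsilon)\langle g_j,H_tg_j\rangle\ge\|g_j\|^2-Z,
\]
because $(2C+\epsilon)H_t\succeq I$ if $Z\le C^2$, and the right side is negative
otherwise. As $\xi_j=G_j-g_j$,
\[
2\langle g_j,H_tG_j\rangle
=\langle g_j,H_tg_j\rangle+\langle G_j,H_tG_j\rangle-\langle\xi_j,H_t\xi_j\rangle
\ge\frac{\|g_j\|^2-Z}{2C+\epsilon}-\frac{\|\xi_j\|^2}{\epsilon}.
\]
Multiply by $2C+\epsilon$ and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:alignment}, $\E\langle g_j,H_tG_j\rangle\ge\gamma$ for all
$j,t\le T$, where
\[
\gamma=\frac{\min_{1\le k\le T}\E\|g_k\|^2-(2+2C/\epsilon)\sigma^2}{2(2C+\epsilon)}.
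\]
Eqs.~\ref{eq:unrolled} and~\ref{eq:size} give $\|W_t-W_{t+1}\|_{L^2}\le B\eta_t$.
In particular, $f(W_t)$ is integrable, by Eq.~\ref{eq:smooth} and $f\ge f_*$.
Since the learning rates are nonincreasing, we also get
$\|g_t-g_j\|_{L^2}\le LB(t-j)\eta_j$ for $j\le t\le T$. Hence, by Cauchy--Schwarz
and Eq.~\ref{eq:size},
\[
\E\langle g_t,H_tG_j\rangle
=\E\langle g_j,H_tG_j\rangle+\E\langle g_t-g_j,H_tG_j\rangle
\ge\gamma-LB^2(t-j)\eta_j.
\]
Now apply Eq.~\ref{eq:smooth} to the step in Eq.~\ref{eq:unrolled}. Using
$\sum_jw_{t,j}=1$ and $w_{t,j}\eta_t\le\beta_1^{t-j}\eta_j$, we find
\begin{align*}
\E[f(W_t)-f(W_{t+1})]
&\ge\eta_t\sum_{j=1}^t w_{t,j}\,\E\langle g_t,H_tG_j\rangle-\frac{LB^2}{2}\eta_t^2\\
&\ge\gamma\eta_t-LB^2\Bigl(\frac{\eta_t^2}{2}
+\sum_{j=1}^t(t-j)\beta_1^{t-j}\eta_j^2\Bigr).
\end{align*}
Sum over $1\le t\le T$. The left side telescopes to at most $\Delta$. Inside the
parentheses, each $\eta_j^2$ collects a total coefficient of at most
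$\frac12+\sum_{k\ge1}k\beta_1^k=\frac\rho2$. Therefore
\[
\gamma\sum_{t=1}^T\eta_t\le\Delta+\frac{\rho LB^2}{2}\sum_{t=1}^T\eta_t^2,
\]
which is Eq.~\ref{eq:main} by the definition of $\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
In Eq.~\ref{eq:main}, use $\sum_{t=1}^T\eta_t\ge T\eta_T=\eta_0\sqrt T$,
$\sum_{t=1}^T\eta_t^2\le\eta_0^2(1+\log T)$, and $\Delta\le\Delta(1+\log T)$.
\end{proof}

\end{document}
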